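\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amssymb,mathtools,bm}

\theoremstyle{plain}
 \newtheorem{theorem}{Theorem}[section]
 \newtheorem{lemma}[theorem]{Lemma}
 \newtheorem{corollary}[theorem]{Corollary}
 \newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
 \newtheorem{definition}[theorem]{Definition}
 \newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
 \newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}

\begin{document}
\title[Repetition and operator convexity]
{Repeatable Deformed Exponential Families and Operator Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A repetition of a deformed exponential family, in the sense of Matsuzoe and Takatsu, is a dependent substitute for i.i.d.\ sampling.
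We study repetitions of families whose energies are bounded from below and have no gaps.
If the repetition is not a countable mixture of i.i.d.\ sequences and the canonical statistic is integrable, we prove that the law of large numbers holds exactly when the densities of the family are equimeasurable, and that the normalization is then operator convex along every line.
Conversely, every non-affine operator convex function of one variable is such a normalization.
On a polytope of any dimension, so is every function operator convex along lines, after an arbitrarily small multiple of the logarithmic barrier is added.
In every dimension, operator convexity along lines and a nondegeneracy condition also characterize the ground state functions of the $q$-exponential families with a repetition of power type.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{intro}
Let $\mu$ be a Radon measure with full support on a topological space $\X$.
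Take an open interval $I\subset(0,\infty)$ and smooth functions $\tau$ on $I$ and $h$ on $\tau(I)$ with $\tau'>0$ and $h''>0$, and write $\exp_{h,\tau}$ for the inverse of $h'\circ\tau$.
A \emph{deformed exponential family} is a statistical model $\M=\{p_\theta\}_{\theta\in\Theta}$ of the form
\[
p_\theta(x)=\exp_{h,\tau}\bigl(\langle\theta,T(x)\rangle-c(x)-\psi(\theta)\bigr),
\]
where the coordinate $\theta$ ranges over a connected open set $\Theta\subset\R^n$ and $T\colon\X\to\R^n$, $c\colon\X\to\R$ are continuous (see \cite{NZ,MT}).
The function $\psi$ is the \emph{normalization}.
We speak of a \emph{$q$-exponential family}, always with $q>1$, when the deformed exponential is
\[
\exp_q(u)\coloneqq[1+(1-q)u]^{\frac1{1-q}}\quad\text{for }u<\tfrac1{q-1}.
\]

Independent samples from an exponential family again form an exponential family, and the classical theory of inference rests on this fact.
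It is lost under deformation.
Matsuzoe and Takatsu proposed the following replacement.

\begin{definition}[{\cite[Definition~1.4]{MT}}]\label{repeat}
A \emph{repetition} of $\M$ is a sequence of injections $p_\theta\mapsto p^{(k)}_\theta$, $k\in\mathbb N$, of $\M$ onto statistical models of $I$-valued densities on $\X^k$, such that $p_\theta^{(k)}$ is the marginal of $p_\theta^{(k+1)}$ and
\begin{equation}\label{form}
p^{(k)}_\theta(\bm x)=(\alpha_k\circ\exp_{h,\tau})
\Bigl(b_k(\theta)\sum_{j=1}^k\bigl(\langle\theta,T(x_j)\rangle-c(x_j)\bigr)-\psi_k(\theta)\Bigr).
\end{equation}
Here $\alpha_k,b_k,\psi_k$ are smooth, $\alpha_k$ is positive and increasing, and $b_k$ is positive.
\end{definition}

For given $\theta$, let $(X_k)_{k\in\mathbb N}$ be a sequence with these joint densities.
In \cite{MT}, repetitions are constructed for two families of $q$-Gaussian densities.
The law of large numbers is proved for the location family and is left open for second moments.
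In a separate part of that paper, the constancy on $\M$ of $\mathbb I_\tau$, where
\[
\mathbb I_\phi(p)\coloneqq\int_\X\phi(p)\,d\mu,
\]
is shown to yield a Hessian structure under regularity assumptions.

In this paper, we ask which families admit a repetition with genuine dependence, and when the resulting samples obey the law of large numbers.
The answer is given by operator convexity, although no matrices appear in the question.
We define the \emph{ground state function} and the \emph{energy} by
\[
\Phi(\theta)\coloneqq\sup_{x\in\X}\bigl(\langle\theta,T(x)\rangle-c(x)\bigr),
\qquad
E_\theta\coloneqq\Phi(\theta)-\langle\theta,T\rangle+c\geq0 .
\]

\begin{condition}\label{cond}
For each $\theta\in\Theta$, we have $\Phi(\theta)<\infty$ and the closure of $E_\theta(\X)$ is an interval of positive length.
\end{condition}

The first requirement is automatic for a $q$-exponential family.
The second then holds whenever $\X$ is connected and no $p_\theta$ is constant.

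\begin{definition}
\begin{enumerate}
\item A repetition is \emph{diffuse} if, for some $\theta$, the law of $(X_k)_{k\in\mathbb N}$ is not a finite or countable mixture of laws of i.i.d.\ sequences.
\item A repetition of a $q$-exponential family is a \emph{power repetition} if $\alpha_k(r)=r^{a_k}$ for some $a_k>0$.
\item A repetition \emph{obeys the law of large numbers} if, for every $\theta$, we have $T\in L^1(p_\theta^{(1)}\mu)$ and $k^{-1}\sum_{j=1}^kT(X_j)\to\int T p^{(1)}_\theta d\mu$ almost surely.
\item A function on an open subset of $\R^n$ is \emph{operator convex along lines} if its restriction to each open segment in that set is an operator convex function of one variable.
\end{enumerate}
\end{definition}

The $q$-Gaussian repetitions of \cite{MT} are power repetitions.
Under Condition~\ref{cond}, every power repetition is diffuse (Proposition~\ref{power}).
Our first result decides when the law of large numbers holds.

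\begin{theorem}\label{thmA}
Let $\M$ satisfy Condition~\ref{cond} and have a diffuse repetition with $T\in L^1(p^{(1)}_\theta\mu)$ for all $\theta$.
Then the following are equivalent.
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item\label{A1} The repetition obeys the law of large numbers.
\item\label{A2} The densities are equimeasurable, that is, $(p_\theta)_\ast\mu$ does not depend on $\theta$.
\item\label{A3} $\mathbb I_\phi$ is finite and constant on $\M$ for some strictly convex function $\phi$ on $I$.
\end{enumerate}
If they hold, then the limit of the sample means is $\nabla\psi(\theta)$, and $\psi$ is operator convex along lines.
\end{theorem}

Suppose in addition that $\tau$ is strictly convex or strictly concave and $\mathbb I_\tau$ is finite.
Then the law of large numbers is equivalent to the constancy of $\mathbb I_\tau$, which links the two main theorems of \cite{MT}.

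The next two results show that operator convexity is also sufficient.
In both, the sample space is part of the construction.

\begin{theorem}\label{thmB}
For each $n$, there exists $q_n>1$ such that the following are equivalent for every function $\Phi$ on an open convex set $\Theta\subset\R^n$.
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item\label{B1} For some $q>1$, $\Phi$ is the ground state function of a $q$-exponential family that satisfies Condition~\ref{cond} and has a power repetition.
\item\label{B2} The same holds for every $q\in(1,q_n)$, with $p^{(1)}_\theta=p_\theta$.
\item\label{B3} $\Phi$ is operator convex along lines and is not affine on any entire line contained in $\Theta$.
\end{enumerate}
\end{theorem}

We call a function \emph{admissible} if it is the normalization of a deformed exponential family that satisfies Condition~\ref{cond} and has a diffuse repetition obeying the law of large numbers.

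\begin{theorem}\label{thmC}
\begin{enumerate}
\item\label{C1}
A function on an open interval is admissible if and only if it is operator convex and not affine.
In that case, for every $q\in(1,4/3)$, it is realized by a $q$-exponential family and a power repetition with $p_\theta^{(1)}=p_\theta$.
\item\label{C2}
Let $\Theta=\{l_1>0,\dots,l_m>0\}\subset\R^n$ be bounded and nonempty, where each $l_i$ is affine.
If $\Phi$ is operator convex along lines on $\Theta$, then $\Phi-\varepsilon\sum_{i}\log l_i$ is admissible for every $\varepsilon>0$.
Hence the locally uniform limits of admissible functions on $\Theta$ are exactly the functions that are operator convex along lines.
\end{enumerate}
\end{theorem}

For example, $\theta^2$, $-\log\theta$, $-\sqrt\theta$ and $\theta\log\theta$ are admissible on $(0,\infty)$.
The Poisson and Bernoulli potentials $e^\theta$ and $\log(1+e^\theta)$ are admissible on no interval, whatever the deformation and the sample space.
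For $n\geq2$, Theorem~\ref{thmC} determines the admissible functions only up to closure.

We also list the one-parameter families with a power repetition of exponent at least two, apart from a degenerate case (Theorem~\ref{list}).
If $\Theta=\R^n$, we show that the law of large numbers forces conditionally Gaussian statistics, as in the example of \cite{MT} (Corollary~\ref{liouville}).

Section~\ref{pre} collects the tools.
In Section~\ref{structure}, we represent a repetition as a mixture of Gibbs measures and compare the energies at different parameters.
Theorem~\ref{thmA} is proved in Section~\ref{pfA}.
Section~\ref{constr} constructs families out of operator convex functions, and Section~\ref{pfBC} completes the proofs of Theorems~\ref{thmB} and~\ref{thmC}.

\section{Preliminaries}\label{pre}
\subsection{Notation}
As in \cite[Definition~2.3]{MT}, a \emph{statistical model} is a manifold of positive probability densities with the following properties, up to a null set of points $x$.
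Its topology is that of pointwise convergence.
The evaluations $p\mapsto p(x)$ are smooth, their derivatives are Borel in $x$, and no nonzero tangent vector annihilates all of them.
Finally, $\int p\,d\mu$ may be differentiated twice under the integral sign.

Arguments of $\exp_{h,\tau}$ are always understood to lie in $(h'\circ\tau)(I)$.
When $\Phi$ is finite, we set
\[
Z_\theta(\beta)\coloneqq\int_\X e^{-\beta E_\theta}d\mu,\qquad
L(\beta,\theta)\coloneqq\int_\X e^{\beta(\langle\theta,T\rangle-c)}d\mu=e^{\beta\Phi(\theta)}Z_\theta(\beta),
\]
and $D_\theta\coloneqq\{\beta\geq0\mid Z_\theta(\beta)<\infty\}$.
For $\beta\in D_\theta$, the \emph{Gibbs density} is $\varrho_{\theta,\beta}\coloneqq e^{-\beta E_\theta}/Z_\theta(\beta)$.
Since $\pm\delta T_i\leq\Phi(\theta\pm\delta e_i)-\Phi(\theta)+E_\theta$ and a finite convex function is locally bounded, we have
\begin{equation}\label{Tbound}
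|T|\leq K(1+E_\theta)
\end{equation}
with $K$ locally uniform in $\theta$.
Note also that $\langle e,T\rangle$ is not constant for $e\neq0$.
Otherwise the densities $p_\theta$ and $p_{\theta+te}$ would be pointwise ordered, hence equal.

For an open convex set $\Theta$ and a function $\Phi$ on it, we put
\[
C_\Theta\coloneqq\{(\beta,\beta\theta)\mid\beta>0,\ \theta\in\Theta\},\qquad
A_\Phi(\beta,\eta)\coloneqq\beta\,\Phi(\eta/\beta).
\]
If $0\in\Theta$, then $\Theta^\circ\coloneqq\{u\mid\langle u,\theta\rangle<1\text{ for all }\theta\in\Theta\}$ is its compact polar set.

\subsection{Laplace transform}
A finite function on an open convex set $\Omega\subset\R^d$ is a \emph{Laplace transform} if it equals $\int e^{\langle z,\xi\rangle}d\lambda(\xi)$ for a positive measure $\lambda$.
For a measure $\mu$ on $\R^n\times\R$, it is convenient to write
\[
\widehat\mu(\beta,\eta)\coloneqq\int e^{\langle\eta,x\rangle-\beta y}d\mu(x,y).
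\]
We use the following classical facts (see \cite{Widder,Curtiss}).
A Laplace transform is holomorphic on $\Omega+i\R^d$, and its values on any open set determine the measure.
Sums, products and finite pointwise limits of Laplace transforms are Laplace transforms.
Finally, by Landau's theorem, a real analytic function on an interval that is a Laplace transform on a subinterval is one on the whole interval.

\subsection{Operator convex function}
A function $f$ on an open interval $\Delta$ is \emph{operator convex} if $X\mapsto f(X)$ is convex, for the positive semidefinite order, on Hermitian matrices of every size with spectrum in $\Delta$.
This property is preserved by pointwise limits.

\begin{proposition}[L\"owner, Kraus, Bendat--Sherman; see {\cite{BS}, \cite[Chapter~V]{Bhatia}}]\label{kraus}
If $0\in\Delta$, the following are equivalent.
\begin{enumerate}
\item $f$ is operator convex.
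\item $f$ extends holomorphically to $\Delta\cup(\mathbb C\setminus\R)$, and $(f(\zeta)-f(0))/\zeta$ has nonnegative imaginary part for $\Im\zeta>0$.
\item There is a finite measure $\rho$ on $\Delta^\circ$ such that
\begin{equation}\label{rep}
f(t)=f(0)+f'(0)t+\int\frac{t^2}{1-ut}\,d\rho(u).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{lemma}\label{ext}
\begin{enumerate}
\item\label{ext1} If $\Phi$ is operator convex along lines on an open convex set $\Theta$, then so is $A_\Phi$ on $C_\Theta$.
\item\label{ext2} If $A$ is operator convex along lines on an open convex set $\Omega\subset\R^d$, then $A$ extends holomorphically to $\Omega+i\R^d$, and
\begin{equation}\label{Aiv}
A(z+iv)=A(z)+i\langle\nabla A(z),v\rangle-\int\frac{d\rho_{z,v}(u)}{1-iu},
\end{equation}
where $\rho_{z,v}$ is the measure in \eqref{rep} for $t\mapsto A(z+tv)$.
\end{enumerate}
\end{lemma}
\begin{proof}
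Consider the line through $(\beta,\beta\theta)$ with direction $(s,s\theta+e)$.
On it, $A_\Phi$ equals $(\beta+st)\Phi(\theta+te/(\beta+st))$.
By \eqref{rep} for $r\mapsto\Phi(\theta+re)$, this is an affine function of $t$ plus $\int t^2(\beta+(s-u)t)^{-1}d\rho(u)$, with positive denominators.
This proves Claim~\eqref{ext1}.

For Claim~\eqref{ext2}, note that $A$ is convex, hence continuous.
Let $g(z,v,t)$ be the holomorphic extension of $f(t)=A(z+tv)$ to complex $t$.
Let $(z,v)$ vary in a small open set $U$, and take $\delta>0$ such that $z+tv$ stays in a compact subset of $\Omega$ for $|t|\leq2\delta$.
Then $\rho_{z,v}$ is carried by $\{|u|\leq1/(2\delta)\}$ and
\[
2\delta^2\rho_{z,v}(\R)\leq f(\delta)+f(-\delta)-2f(0),
\]
while $f'(0)$ is bounded by convexity.
So $g$ is locally bounded on $U\times\{|\Re t|<\delta\}$, and it is continuous by Vitali's theorem.
For $\chi\in C_c^\infty(U)$, the function
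\[
t\mapsto\int_U g(z,v,t)\,(\partial_{v_j}\chi-t\,\partial_{z_j}\chi)\,dz\,dv
\]
is holomorphic on the strip.
It vanishes for real $t$, where $g$ is a function of $z+tv$, and hence it vanishes at $t=i$.
Thus $z+iv\mapsto g(z,v,i)$ is a continuous weak solution of the Cauchy--Riemann equations, so it is holomorphic.
Formula \eqref{Aiv} is \eqref{rep} at $t=i$.
\end{proof}

\section{Structure of a repetition}\label{structure}
Throughout this section, $\M$ satisfies Condition~\ref{cond} and is equipped with a repetition.

The first step belongs to the circle of de Finetti theorems for sufficient sums \cite{DF,KL}.
In physics, the mixtures that appear are called superstatistics \cite{BC}; see \cite{HJU} for the $q$-Gaussian case.
We give a proof because no regularity of the distribution of the energy is assumed here.

\begin{proposition}[cf.\ \cite{DF,KL}]\label{mixture}
For each $\theta$, there is a probability measure $\nu_\theta$ on $D_\theta$ such that
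\[
p^{(k)}_\theta=\int\varrho_{\theta,\beta}^{\otimes k}\,d\nu_\theta(\beta)
\quad\text{$\mu^{\otimes k}$-a.e.\ for every $k$}.
\]
\end{proposition}
\begin{proof}
We drop $\theta$ from the notation.
The support $J$ of $m\coloneqq E_\ast\mu$ is an interval with left endpoint $0$.
By \eqref{form}, we have $p^{(k)}(\bm x)=G_k(\sum_jE(x_j))$, where $G_k$ is positive, continuous and nonincreasing on the convex hull of the possible arguments.
In particular $m([0,t])\leq1/G_1(t)$ for $t\in E(\X)$, so each point of the convex hull of $E(\X)$ has a neighborhood of finite $m$-measure.

Let $(Y_k)$ be the exchangeable real sequence with marginal laws $G_k(\sum_jy_j)m^{\otimes k}$.
By de Finetti's theorem, it is conditionally i.i.d.\ given a tail measurable random probability measure $Q$.
Let $B_i,B_i'$, $1\leq i\leq j$, be dyadic intervals of positive finite $m$-measure with $\sum_i\sup B_i\leq\sum_i\inf B'_i$.
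For an event $F\in\sigma(Y_{j+1},\dots,Y_k)$, the monotonicity of $G_k$ gives
\[
\frac{\mathbb P(Y_1\in B_1,\dots,Y_j\in B_j,\ F)}{\prod_im(B_i)}
\geq
\frac{\mathbb P(Y_1\in B'_1,\dots,Y_j\in B'_j,\ F)}{\prod_im(B'_i)} .
\]
This extends to $F\in\sigma(Y_{j+1},Y_{j+2},\dots)$.
Hence, almost surely, for all such intervals,
\begin{equation}\label{boxes}
\prod_{i=1}^j\frac{Q(B_i)}{m(B_i)}\geq\prod_{i=1}^j\frac{Q(B'_i)}{m(B'_i)}.
\end{equation}
Any fixed $m$-null set is almost surely $Q$-null.
We apply this to the null dyadic intervals, to the complement of the convex hull of $E(\X)$, and to $\{0\}$ if it is null.

Fix a realization of $Q$ with all these properties.
Along the dyadic intervals $B$ shrinking to $y$, the ratio $Q(B)/m(B)$ converges $m$-a.e.\ to the density $g(y)$ of the absolutely continuous part of $Q$.
It tends to infinity a.e.\ with respect to the singular part.
By \eqref{boxes} with $j=1$, the ratio is bounded at each $y>0$.
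Therefore $Q=gm$.
On the set $J_0$ of points of finite convergence, which is dense in $J$, inequality \eqref{boxes} yields
\begin{equation}\label{points}
\sum_{i=1}^j y_i<\sum_{i=1}^j y_i'\quad\Longrightarrow\quad\prod_{i=1}^jg(y_i)\geq\prod_{i=1}^jg(y_i').
\end{equation}

Suppose $Q\neq\delta_0$.
Then $g(y_1)>0$ for some $y_1>0$ in $J_0$.
Take $y_0<y_1$ in $J_0$.
For any $y\in J_0$, we have $jy_0+y<(j+1)y_1$ for large $j$, so $g(y)>0$.
Now let $y_1=\lambda y_0+(1-\lambda)y_2$ be any convex combination within $J_0$.
Approximating $\lambda$ by rationals from both sides in \eqref{points}, we get
\[
\log g(y_1)=\lambda\log g(y_0)+(1-\lambda)\log g(y_2).
\]
Thus $g(y)=e^{-\beta y}/Z(\beta)$ for some $\beta\in D$.

Let $\nu$ be the distribution of $\beta$ on the event $\{Q\neq\delta_0\}$.
The complementary event can have positive probability only if $m(\{0\})>0$.
In that case
\[
G_1(y)=\int\frac{e^{-\beta y}}{Z(\beta)}d\nu(\beta)+\frac{\mathbb P(Q=\delta_0)}{m(\{0\})}\mathbf 1_{\{0\}}(y)\quad m\text{-a.e.},
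\]
and the continuity of $G_1$ at $0$ forces $\mathbb P(Q=\delta_0)=0$.
Consequently
\begin{equation}\label{Gk}
G_k(t)=\int e^{-\beta t}Z(\beta)^{-k}d\nu(\beta)
\end{equation}
almost everywhere for the $k$-fold convolution of $m$, which is the claim.
By continuity, \eqref{Gk} holds on the whole interior of $kJ$.
\end{proof}

If the repetition is diffuse, then some $\nu_\theta$ has uncountable support.
Conversely, if some $\nu_\theta$ has no atoms, then the repetition is diffuse.
Indeed, $k^{-1}\sum_je^{-E_\theta(X_j)}$ converges to $Z_\theta(\beta+1)/Z_\theta(\beta)$, which is strictly increasing in $\beta$, so the limit has a law without atoms.

Next we use the fact that $\alpha_k$ does not depend on $\theta$.

\begin{proposition}\label{scaling}
If the repetition is diffuse, then every $\nu_\theta$ has uncountable support.
Moreover, there is a positive real analytic function $w$ on $\Theta$ such that $m\coloneqq(E_\theta/w(\theta))_\ast\mu$ does not depend on $\theta$, and $\Phi$ is real analytic.
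With $\Lambda(s)\coloneqq\log\int e^{-st}dm(t)$, we have
\begin{equation}\label{mean}
\int_\X T\varrho_{\theta,\beta}\,d\mu=\nabla\Phi(\theta)+\Lambda'(\beta w(\theta))\nabla w(\theta)
\end{equation}
for $\beta$ in the interior of $D_\theta$.
\end{proposition}
\begin{proof}
Let $S_\theta$ be the support of $\nu_\theta$, and set $\Lambda_\theta\coloneqq\log Z_\theta$.
For $t\in\R$, define
\[
g_{k,\theta}(t)\coloneqq\frac1k\log\int\Bigl(\frac{e^{-\beta t}}{Z_\theta(\beta)}\Bigr)^kd\nu_\theta(\beta),
\qquad
g_\theta(t)\coloneqq\sup_{\beta\in S_\theta}\bigl(-\beta t-\Lambda_\theta(\beta)\bigr).
\]
Since $L^k$-norms increase to the supremum norm, $g_{k,\theta}\uparrow g_\theta$.
The function $g_\theta$ is convex, nonincreasing and right continuous.
It is finite for $t>0$ because $Z_\theta(\beta)\geq e^{-\beta t}\mu(\{E_\theta\leq t\})$.

Fix $k$, and let $U_\theta$ be the interior of the convex hull of the values taken by the argument in \eqref{form}.
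By \eqref{Gk}, the function $\alpha_k\circ\exp_{h,\tau}$ agrees on $U_\theta$ with the Laplace transform of a measure with support $S_\theta/b_k(\theta)$.
The argument is continuous in $\theta$ for fixed $\bm x$ and is not constant in $\bm x$, so the intervals $U_\theta$ overlap for nearby parameters.
By uniqueness and the connectedness of $\Theta$, this measure does not depend on $\theta$.
Choose $\theta_0$ with $S_{\theta_0}$ uncountable, and fix $\theta$.
With $\lambda_k\coloneqq b_k(\theta)/b_k(\theta_0)$ and some $\epsilon_k\in\R$, we obtain
\begin{equation}\label{types}
S_\theta=\lambda_kS_{\theta_0},\qquad g_{k,\theta}(t)=g_{k,\theta_0}(\lambda_kt+\epsilon_k)\quad\text{for }t\in\R.
\end{equation}
In particular $S_\theta$ is uncountable, and $g_{k,\theta}$ is strictly decreasing where it is finite.

We show that $\lambda_k$ and $\epsilon_k$ converge.
As $t\to\infty$, $g_\theta(t)$ tends to $-\log\mu(\X)$ if $0\in S_\theta$, and to $-\infty$ otherwise.
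By \eqref{types}, $g_{\theta_0}$ has the same limit.
Both functions exceed this limit for small $t>0$, and by convexity they decrease strictly as long as they exceed it.
So there are two distinct levels, each attained by each of the two functions at exactly one point of $(0,\infty)$.
The points where $g_{k,\theta}$ and $g_{k,\theta_0}$ attain these levels converge to those points, and they correspond under $t\mapsto\lambda_kt+\epsilon_k$.
Hence $\lambda_k\to\lambda>0$ and $\epsilon_k\to\epsilon$.
By monotonicity and right continuity,
\[
S_\theta=\lambda S_{\theta_0},\qquad g_\theta(t)=g_{\theta_0}(\lambda t+\epsilon).
\]

For $\beta\in S_\theta$ with $\beta>\min S_\theta$, we have $\Lambda_\theta(\beta)=\sup_t(-\beta t-g_\theta(t))$, the supremum being attained at $t=-\Lambda_\theta'(\beta)$.
Therefore $\Lambda_\theta(\lambda s)=\Lambda_{\theta_0}(s)+\epsilon s$ for uncountably many $s$, and by analyticity for all large $s$.
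This means $(\lambda E_\theta)_\ast\mu=(E_{\theta_0}-\epsilon)_\ast\mu$.
Both energies have infimum $0$, so $\epsilon=0$, and we set $w(\theta)\coloneqq1/\lambda$.

We now have $\log L(\beta,\theta)=\beta\Phi(\theta)+\Lambda(\beta w(\theta))$.
If $\beta$ is interior to $D_\theta$, then \eqref{Tbound} shows that $L$ is finite, hence analytic, near $(\beta,\theta)$.
Moreover,
\[
\log L-\beta\,\partial_\beta\log L=\sigma(\beta w(\theta)),\qquad\sigma(s)\coloneqq\Lambda(s)-s\Lambda'(s),
\]
and $\sigma'(s)=-s\Lambda''(s)<0$.
Thus $w$ is analytic, and so is $\Phi$.
Differentiating $\log L$ in $\theta$ gives \eqref{mean}.
\end{proof}

\begin{proposition}\label{power}
For a power repetition, there are $a>0$ and a positive function $V$ on $\Theta$ such that
\begin{equation}\label{powerL}
L(\beta,\theta)=V(\theta)\,\beta^{-a}e^{\beta\Phi(\theta)}\quad\text{for }\beta>0,\ \theta\in\Theta.
\end{equation}
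Each $\nu_\theta$ is a gamma distribution, so the repetition is diffuse.
\end{proposition}
\begin{proof}
Here $G_k(t)=K_k(r_k+t)^{-\gamma_k}$, where $r_k\geq0$ and $\gamma_k=a_k/(q-1)$ does not depend on $\theta$.
The marginal condition says $G_1(t)=\int G_2(t+E_\theta)d\mu$ on a dense subset of an interval, hence on its interior.
Write $(r+t)^{-\gamma}=\Gamma(\gamma)^{-1}\int_0^\infty\beta^{\gamma-1}e^{-\beta(r+t)}d\beta$.
Uniqueness of Laplace transforms gives
\[
Z_\theta(\beta)=V(\theta)\beta^{-a}e^{(r_2-r_1)\beta},\qquad a\coloneqq\gamma_2-\gamma_1.
\]
Since $\inf E_\theta=0$, we have $\beta^{-1}\log Z_\theta(\beta)\to0$ as $\beta\to\infty$, so $r_1=r_2$.
Since $Z_\theta$ is strictly decreasing, $a>0$.
By \eqref{Gk} with $k=1$, $\nu_\theta$ is proportional to $\beta^{\gamma_1-a-1}e^{-r_1\beta}d\beta$.
\end{proof}

We call $a$ the \emph{exponent} and $V$ the \emph{volume factor}.
Geometrically, \eqref{powerL} says that the cap $\{E_\theta\leq t\}$ has measure $V(\theta)t^a/\Gamma(a+1)$.

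\section{Proof of Theorem~\ref{thmA}}\label{pfA}
Operator convexity enters through the following proposition.

\begin{proposition}\label{ridge}
Let $\beta_0\geq0$, and let $Z(\beta)=\int e^{-\beta t}dm(t)$ for a measure $m$ whose support has minimum $0$.
Assume that
\[
L(\beta,\theta)=V(\theta)Z(\beta)e^{\beta\Phi(\theta)}<\infty\quad\text{for }\beta>\beta_0,\ \theta\in\Theta,
\]
where $V>0$.
Then $\Phi$ is operator convex along lines.
\end{proposition}
\begin{proof}
Restricting to a segment, we may assume that $\Theta$ is an interval containing $0$.
Put $A\coloneqq A_\Phi$ and $C_0\coloneqq C_\Theta\cap\{\beta>\beta_0\}$.
The function
\[
H(z)\coloneqq\int_\X e^{\eta T-\beta c}d\mu,\qquad z=(\beta,\eta),
\]
is holomorphic on the convex tube $\mathcal T\coloneqq C_0+i\R^2$, and $\lambda\mathcal T\subset\mathcal T$ for $\lambda\geq1$.
On $C_0$, the assumption gives
\begin{equation}\label{dil}
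H(\lambda z)Z(\beta)=Z(\lambda\beta)H(z)e^{(\lambda-1)A(z)}\quad\text{for }\lambda\geq1.
\end{equation}

We first extend $A$ to $\mathcal T$.
By \eqref{dil} with $\lambda=2$, the function $e^A$ extends to a meromorphic function $P$ on $\mathcal T$.
Set $P_1(z)\coloneqq P(\sqrt2z)$.
Then $dP_1/P_1=\sqrt2\,dP/P$ holds on $C_0$, hence on $\mathcal T$.
Comparing residues, we see that along any irreducible hypersurface the order of $P_1$ is $\sqrt2$ times the order of $P$.
Both orders are integers, so both vanish.
Thus $P$ is holomorphic and has no zeros.
Hence $A$ extends holomorphically to $\mathcal T$, and \eqref{dil} holds there.

Next we claim that
\begin{equation}\label{ridgeineq}
\Re A(z)\leq A(\Re z)\quad\text{for }z\in\mathcal T.
\end{equation}
If this fails, it fails on an open set, hence at a point $z$ with $H(z)\neq0$.
Positivity of $\mu$ gives
\[
|H(\lambda z)|\leq H(\lambda\Re z)\leq Ke^{\lambda A(\Re z)}\quad\text{for }\lambda\geq1.
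\]
By \eqref{dil}, $|Z(\lambda\bar\beta)|=|Z(\lambda\beta)|\leq K'e^{-\epsilon\lambda}$ for some $\epsilon>0$.
The function $Z$ is bounded on $\{\Re s\geq\Re\beta\}$, and the rays through $\beta$ and $\bar\beta$ enclose an angle less than $\pi$.
By the Phragm\'en--Lindel\"of principle, $e^{\epsilon s/\Re\beta}Z(s)$ is bounded for real $s\geq\Re\beta$.
This contradicts the fact that $0$ lies in the support of $m$, and \eqref{ridgeineq} follows.

Euler's identity for $A$ persists on $\mathcal T$.
So, for $\zeta\in\mathbb C$, the quotient $A(\beta,\beta\zeta)/\beta$ is constant on the convex set $\{\beta\in\mathbb C\mid(\beta,\beta\zeta)\in\mathcal T\}$.
This defines a holomorphic extension $\Phi(\zeta)$ wherever that set is nonempty.
For $\Im\zeta>0$, take $\beta\coloneqq i\lambda/\zeta$ with $\lambda>0$ large.
Then $\Re\beta>\beta_0$ and $\Re(\beta\zeta)=0$, so $(\beta,\beta\zeta)\in\mathcal T$.
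Now \eqref{ridgeineq} reads $\Re[\beta(\Phi(\zeta)-\Phi(0))]\leq0$, that is,
\[
\Im\frac{\Phi(\zeta)-\Phi(0)}{\zeta}\geq0.
\]
The lower half-plane is reached by conjugation, and Proposition~\ref{kraus} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmA}]
Let $w,m,\Lambda$ be as in Proposition~\ref{scaling}.
We show that each of the three statements is equivalent to the constancy of $w$.

By Proposition~\ref{mixture} and the strong law of large numbers, the sample mean of $T$ converges almost surely.
Its limit is distributed as $\int T\varrho_{\theta,\beta}d\mu$ with $\beta\sim\nu_\theta$.
The function $\Lambda'$ is strictly increasing and $\nu_\theta$ has uncountable support.
So \eqref{mean} shows that the limit can be deterministic only if $\nabla w(\theta)=0$.
Conversely, if $w$ is constant, then the mean in \eqref{mean} equals $\nabla\Phi(\theta)$.
By dominated convergence, this remains true at the left endpoint of $D_\theta$ if $\nu_\theta$ charges it.
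Thus \eqref{A1} holds if and only if $w$ is constant.

Write $p_\theta=f_\theta(E_\theta/w(\theta))$, where
\[
f_\theta(t)\coloneqq\exp_{h,\tau}\bigl(-w(\theta)t+\Phi(\theta)-\psi(\theta)\bigr),\qquad\int f_\theta\,dm=1.
\]
If $w$ is constant, then the last identity forces $\psi-\Phi$ to be constant, and \eqref{A2} follows.
Statement \eqref{A2} implies \eqref{A3} with $\phi(t)=t^2/(1+t)$.

Assume \eqref{A3}, and suppose $w(\theta)>w(\theta')$.
Put $f\coloneqq f_\theta$ and $\tilde f\coloneqq f_{\theta'}$.
Their arguments are affine with different slopes, and they have the same integral.
So they cross at a point $t_0$ interior to the support of $m$, with a common value $v\in I$.
We have $f>\tilde f>v$ to the left of $t_0$, and $f<\tilde f<v$ to its right.
If $s$ is a subgradient of $\phi$ at $v$, then $\phi(f)-\phi(\tilde f)>s(f-\tilde f)$ except at $t_0$.
Integration gives $\mathbb I_\phi(p_\theta)>\mathbb I_\phi(p_{\theta'})$, a contradiction.
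Hence $w$ is constant.

Finally, if $w$ is constant, then Proposition~\ref{ridge} applies with $V\equiv1$.
Since $\psi-\Phi$ is constant, the last assertions follow.
\end{proof}

\begin{remark}
\begin{enumerate}
\item
In \cite[Remark~7.10]{MT}, it is asked whether the law of large numbers holds for the quadratic statistics of the $q$-Gaussian family with location $v$ and shape matrix $S$ of fixed trace.
It does not.
The Gibbs densities are proportional to $e^{-\beta\langle x-v,S(x-v)\rangle}$, so the sample mean of $x_ix_j$ converges to $v_iv_j+(S^{-1})_{ij}/(2\beta)$ with $\beta$ gamma distributed.
\item
Diffuseness alone does not give operator convexity.
On the circle, take $T=\sin$ and $c=-\cos$.
Mixing over the concentration of the von Mises densities with direction $\arctan\theta$ gives a diffuse repetition, while $\Phi(\theta)=\sqrt{1+\theta^2}$ is not operator convex.
\item
The identity $L(\beta,\theta)=Z(\beta)e^{\beta\psi(\theta)}$ is the one behind the reproductive exponential models of \cite{BB}.
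When $\X$ is an interval and $T(x)=x$, it leads to the normal, gamma and inverse Gaussian families \cite{BJ}.
Theorem~\ref{thmC}\eqref{C1} describes the potentials that arise when the sample space is left free.
\end{enumerate}
\end{remark}

\section{Construction of repetitions}\label{constr}
\subsection{From a measure to a repetition}
\begin{proposition}\label{realize}
Let $\Theta\subset\R^n$ be open and convex, and let $\mu$ be a measure on $\R^n\times\R$ that is not carried by an affine hyperplane.
Take its support as $\X$, and set $T(x,y)\coloneqq x$ and $c(x,y)\coloneqq y$.
\begin{enumerate}
\item\label{R1}
Assume \eqref{powerL} with $a>0$, and let $1<q<1+1/a$.
Then $T$ and $c$ define a $q$-exponential family that satisfies Condition~\ref{cond}, has ground state function $\Phi$, and has a power repetition with $p^{(1)}_\theta=p_\theta$.
If $V$ is constant and $q<1+1/(a+1)$, then $\psi-\Phi$ is constant and the law of large numbers holds.
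\item\label{R2}
Assume $L(\beta,\theta)=Z(\beta)e^{\beta\psi(\theta)}<\infty$ for $\theta\in\Theta$ and $\beta>\beta_0\geq0$, where $Z(\beta)=\int e^{-\beta t}dm(t)$ and the support of $m$ is a half-line $[t_0,\infty)$.
Then $\psi$ is admissible.
\end{enumerate}
\end{proposition}
\begin{proof}
The functions $V,\Phi,\psi$ in the assumptions are analytic because $L$ is.

In case \eqref{R1}, the image of $\mu$ under $\Phi(\theta)-\langle\theta,T\rangle+c$ is $V(\theta)t^{a-1}dt/\Gamma(a)$ on $(0,\infty)$.
So $\Phi$ is the ground state function and Condition~\ref{cond} holds.
Let $\gamma\coloneqq\frac1{q-1}-a>0$.
We mix $\varrho_{\theta,\beta}^{\otimes k}$ by the gamma distribution with shape $\gamma$ and rate $r(\theta)$.
This gives the consistent densities
\[
p^{(k)}_\theta(\bm x)=\frac{\Gamma(\gamma+ka)\,r(\theta)^\gamma}{\Gamma(\gamma)V(\theta)^k}
\Bigl(r(\theta)+\sum_{j=1}^kE_\theta(x_j)\Bigr)^{-\gamma-ka}.
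\]
They have the form \eqref{form} with $a_k=(q-1)(\gamma+ka)$, the prefactor being absorbed into $b_k$ and $\psi_k$.
Choose $r(\theta)$ so that the prefactor for $k=1$ equals $(q-1)^{-1/(q-1)}$.
Then $p_\theta\coloneqq p^{(1)}_\theta$ is $q$-exponential with normalization $\psi=\Phi+r-\frac1{q-1}$.

In case \eqref{R2}, the image of $\mu$ under $\psi(\theta)-\langle\theta,T\rangle+c$ is $m$, so Condition~\ref{cond} holds with $\Phi=\psi-t_0$.
Define diffeomorphisms from $\R$ onto $(0,\infty)$ by
\[
F_k(u)\coloneqq\int_{\beta_0+1}^{\beta_0+2}e^{\beta u}Z(\beta)^{-k}d\beta .
\]
Take $I=(0,\infty)$, $\tau=\mathrm{id}$, $h'=F_1^{-1}$, $\alpha_k=F_k\circ F_1^{-1}$, $b_k=1$ and $\psi_k=k\psi$.
Then \eqref{form} is a mixture of the densities $\varrho^{\otimes k}_{\theta,\beta}$ with $\beta$ uniformly distributed, and we put $p_\theta\coloneqq p_\theta^{(1)}$.

In both cases, we check that $\{p^{(k)}_\theta\}_{\theta\in\Theta}$ is a statistical model.
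Choose $n+2$ affinely independent points $\xi\in\X$.
The values $p_\theta^{(k)}(\xi,\dots,\xi)$ determine $(b_k,b_k\theta,\psi_k)$ through a diffeomorphism of one variable and an invertible linear system.
So $\theta$ is a smooth function of finitely many evaluations.
This gives the injectivity and the requirements on the topology and on tangent vectors.
By \eqref{Tbound}, for parameters near $\theta$, the first two derivatives of the density are dominated by a multiple of $p_\theta^{(k)}$ in case \eqref{R1}, and by a multiple of $\exp(-(\beta_0+\frac12)\sum_jE_\theta(x_j))$ in case \eqref{R2}.
Hence we may differentiate under the integral sign.

Both repetitions are diffuse, since the mixing measures have no atoms.
In case \eqref{R2}, and in case \eqref{R1} with $V$ constant and $\frac1{q-1}>a+1$, the densities are equimeasurable and $T$ is integrable by \eqref{Tbound}.
Theorem~\ref{thmA} then gives the law of large numbers.
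\end{proof}

It remains to produce positive measures with prescribed transforms.

\subsection{Positivity in arbitrary dimension}
The function $e^{A_\Phi}$ need not be a Laplace transform.
We show that it becomes one after multiplication by a power of a barrier.
The idea of comparing the inversion integral with a Gaussian integral, uniformly over a cone, is borrowed from Wei's work \cite{Wei} on negative powers of hyperbolic polynomials.
The control of operator convex functions by a barrier is familiar from interior point methods \cite{FS}.

We need some facts on a log-concave real random variable $W$ with mean $0$ and variance $1$.
Its density is unimodal and bounded by an absolute constant, and $\mathbb Ee^{\epsilon_0|W|}\leq2$ for an absolute constant $\epsilon_0\in(0,1)$ (see \cite[Chapter~2]{BGVV}).
After decreasing $\epsilon_0$, we also have
\begin{equation}\label{charf}
|\mathbb Ee^{isW}|\leq(1+\epsilon_0^2s^2)^{-1/2}\quad\text{for }s\in\R.
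\end{equation}
For small $|s|$, this follows from Taylor's formula.
For large $|s|$, it follows from the bound on the total variation of the density.
In the remaining range, it holds because these laws form a weakly compact set of absolutely continuous measures.

\begin{proposition}\label{positive}
For each $d$, there is an integer $N\geq1$ with the following property.
Let $C\subset\R^d$ be an open convex cone.
Let $A\colon C\to\R$ be positively homogeneous of degree one, operator convex along lines, and not affine on any entire line contained in $C$.
Let
\[
\varphi(z)\coloneqq\int_De^{\langle z,S\omega\rangle}d\omega,
\]
where $D\subset\R^m$ is a convex cone with nonempty interior and $S\colon\R^m\to\R^d$ is linear, and assume that $\varphi$ is finite exactly on $C$.
Then $e^A\varphi^N$ is the Laplace transform on $C$ of a nonnegative continuous density.
\end{proposition}
\begin{proof}
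Put $H\coloneqq e^A\varphi^N$ and $\Psi\coloneqq\log H$.
By Lemma~\ref{ext}, $H$ is holomorphic on $C+i\R^d$.
Fix $z\in C$.
For $v\in\R^d$, set
\[
Q\coloneqq A''(z)[v,v],\quad s^2\coloneqq(\log\varphi)''(z)[v,v],\quad R^2\coloneqq\Psi''(z)[v,v]=Q+Ns^2,
\]
with $s,R\geq0$.
Under the log-concave probability density $e^{\langle z,S\omega\rangle}/\varphi(z)$ on $D$, the centered version of $\langle v,S\omega\rangle$ has the form $sW$ with $W$ as above.
Hence $\varphi(z+tv)<\infty$, that is, $z+tv\in C$, whenever $|t|s\leq\epsilon_0$.
So the measure $\rho_{z,v}$, whose mass is $Q/2$, is carried by $\{|u|\leq s/\epsilon_0\}$.
If $s=0$ and $v\neq0$, then $A$ is a polynomial of degree at most two on the entire line $z+\R v\subset C$, and $Q>0$ by assumption.
Thus $\Psi''(z)$ is positive definite.

By \eqref{Aiv}, we have
\[
\chi(v)\coloneqq\frac{H(z+iv)}{H(z)}e^{-i\langle\nabla\Psi(z),v\rangle}
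=\exp\Bigl(-\int\frac{d\rho_{z,v}(u)}{1-iu}\Bigr)\bigl(\mathbb Ee^{isW}\bigr)^N .
\]
Since $s\leq R/\sqrt N$, Taylor's formula gives, with absolute constants,
\begin{equation}\label{local}
\chi(v)=\exp\Bigl(-\frac{R^2}2\bigl(1+O(R/\sqrt N)\bigr)\Bigr)
\end{equation}
when $R/\sqrt N$ is small.
For all $v$, inequality \eqref{charf} gives
\begin{align*}
-\log|\chi(v)|
&\geq\frac{Q/2}{1+s^2/\epsilon_0^2}+\frac N2\log(1+\epsilon_0^2s^2)\\
&\geq\frac{\epsilon_0^2}2\Bigl(\frac Q{1+s^2}+N\log(1+s^2)\Bigr)
\geq\frac{\epsilon_0^2N}2\log\Bigl(1+\frac{R^2}N\Bigr).
\end{align*}
The last expression increases with $N$.
So, with $N_1\coloneqq2d/\epsilon_0^2$,
\begin{equation}\label{tail}
|\chi(v)|\leq(1+R^2/N_1)^{-d}\quad\text{for }N\geq N_1.
\end{equation}
In linear coordinates where $R=|v|$, estimates \eqref{local} and \eqref{tail} show that $\int\chi\,dv\to(2\pi)^{d/2}$ as $N\to\infty$, at a rate depending only on $d$.
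The integral is real, because $\chi(-v)=\overline{\chi(v)}$.
We fix $N\geq N_1$, depending only on $d$, so that it is positive for all $C,A,\varphi$ and $z$.

Now define
\[
f(\xi)\coloneqq(2\pi)^{-d}\int_{\R^d}H(z+iv)e^{-\langle z+iv,\xi\rangle}dv .
\]
By \eqref{tail} and Cauchy's theorem, $f$ is continuous and does not depend on $z\in C$.
Moreover,
\begin{equation}\label{fbound}
|f(\xi)|\leq K_d\,H(z)e^{-\langle z,\xi\rangle}\det\Psi''(z)^{-1/2}\quad\text{for every }z\in C.
\end{equation}
Consider the closed convex set $\mathcal K\coloneqq\{\xi\mid\langle z,\xi\rangle\leq A(z)\text{ for all }z\in C\}$.

If $\xi\notin\mathcal K$, take $z\in C$ with $\langle z,\xi\rangle>A(z)$, and apply \eqref{fbound} at $tz$.
By homogeneity, $\varphi(tz)=t^{-m}\varphi(z)$ and $\Psi''(tz)\geq t^{-2}\Psi''(z)$ for $t\geq1$.
Letting $t\to\infty$ gives $f(\xi)=0$.

If $\xi$ is interior to $\mathcal K$, then $A(z)-\langle z,\xi\rangle\geq\epsilon|z|$ on $C$ for some $\epsilon>0$.
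The function $|z|^m\varphi(z)$ is bounded below by a positive constant, and $\varphi\to\infty$ at the boundary of $C$ by Fatou's lemma.
So $\Psi-\langle\cdot,\xi\rangle$ attains its minimum at some $z\in C$, where $\nabla\Psi(z)=\xi$.
With this $z$, we find
\[
f(\xi)=(2\pi)^{-d}H(z)e^{-\langle z,\xi\rangle}\int\chi\,dv>0.
\]

The boundary of $\mathcal K$ is a null set, so $f\geq0$ everywhere.
Since \eqref{fbound} holds on an open set of points $z$, the function $e^{\langle z,\xi\rangle}f(\xi)$ is integrable for each $z\in C$.
Fourier inversion gives $H(z)=\int e^{\langle z,\xi\rangle}f(\xi)d\xi$.
\end{proof}

\subsection{Positivity for one parameter}
For $n=1$, no barrier of $\Theta$ is needed, and the measure is explicit.
The construction uses free probability.
For subordinators, an identity of the same kind between classical and free convolution semigroups was found by Kuznetsov \cite{Kuz}.

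\begin{lemma}[cf.\ \cite{Kuz}]\label{free}
If $\Phi$ is operator convex on an open interval $\Theta\ni0$, then $\beta^{-2}e^{A_\Phi}$ is a Laplace transform on $C_\Theta$.
\end{lemma}
\begin{proof}
An affine term in $\Phi$ only translates the measure.
So, by \eqref{rep}, we may assume that near $0$
\[
\Phi(t)=\sum_{j\geq2}\Phi_jt^j,\qquad\Phi_j=\int u^{j-2}d\rho(u),
\]
with $\rho$ compactly supported.
For $y>0$, the numbers $y^{j-1}\Phi_j=y\int(yu)^{j-2}d\rho(u)$, $j\geq2$, are the moments of a compactly supported finite measure.
By the free L\'evy--Khintchine formula \cite[Lecture~13]{NS}, there is a compactly supported probability measure $\sigma_y$ with mean $0$ whose higher free cumulants are these numbers.
This means that its $r$th moment is the sum, over the noncrossing partitions $\pi$ of $\{1,\dots,r\}$, of $\prod_{B\in\pi}y^{|B|-1}\Phi_{|B|}$, where $\Phi_1\coloneqq0$.

By Kreweras' formula \cite{Kreweras}, the number of such partitions with $k$ blocks, $m_j$ of which have size $j$, is $r!/((r-k+1)!\prod_jm_j!)$.
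Writing $[t^r]$ for the coefficient of $t^r$, we obtain
\[
\int x^rd\sigma_y(x)=\sum_{k=0}^r\frac{r!}{k!\,(r-k+1)!}\,y^{r-k}\,[t^r]\Phi(t)^k .
\]
In particular, $\sigma_y$ is weakly continuous in $y$.
Define $d\mu(x,y)\coloneqq y\,d\sigma_y(x)\,dy$ on $\R\times(0,\infty)$.
Integrating in $y$, first for even $r$, gives
\[
\int x^re^{-\beta y}d\mu=r!\,\beta^{-2}\sum_{k=0}^r\frac{\beta^{k-r}}{k!}[t^r]\Phi(t)^k
=r!\,[\eta^r]\Bigl(\beta^{-2}e^{\beta\Phi(\eta/\beta)}\Bigr).
\]
Hence, for each $\beta>0$, we have $\widehat\mu(\beta,\eta)=\beta^{-2}e^{A_\Phi(\beta,\eta)}$ for small $\eta$.
By Landau's theorem, this holds for all $\eta\in\beta\Theta$.
\end{proof}

\section{Proofs of Theorems~\ref{thmB} and~\ref{thmC}}\label{pfBC}
Let $N$ be the integer of Proposition~\ref{positive} for $d=n+1$.

\begin{proof}[Proof of Theorem~\ref{thmB}]
Set $q_n\coloneqq1+1/(N(n+1))$.
Clearly \eqref{B2} implies \eqref{B1}.

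Assume \eqref{B1}.
By Propositions~\ref{power} and~\ref{ridge}, $\Phi$ is operator convex along lines.
If $\Phi$ were affine with slope $s$ on an entire line $\theta+\R e$, then $t(\langle e,T(x)\rangle-s)$ would be bounded above in $t\in\R$ for each $x$.
So $\langle e,T\rangle$ would be constant, which is impossible.
Thus \eqref{B3} holds.

Assume \eqref{B3}.
By Lemma~\ref{ext}, $A_\Phi$ satisfies the assumptions of Proposition~\ref{positive} on $C_\Theta$, since an entire line in $C_\Theta$ has constant $\beta$.
Let $D$ be the polar cone of $C_\Theta$, regarded as a subset of its linear span, and let $S$ be the inclusion.
Then $\varphi$ is finite exactly on $C_\Theta$ and is homogeneous of degree $-m$, where $1\leq m\leq n+1$.
Proposition~\ref{positive} gives an absolutely continuous measure $\mu$ with $\widehat\mu=e^{A_\Phi}\varphi^N$.
It satisfies \eqref{powerL} with $a=mN$ and $V(\theta)=\varphi(1,\theta)^N$.
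Since $q_n\leq1+1/a$, Proposition~\ref{realize}\eqref{R1} yields \eqref{B2}.
\end{proof}

Before turning to Theorem~\ref{thmC}, we determine the possible volume factors.

\begin{lemma}\label{volume}
Let $\Theta\subset\R^n$ be open and convex with $0\in\Theta$.
If \eqref{powerL} holds, then there is a nonzero finite measure $\kappa$ on $\Theta^\circ$ such that
\begin{equation}\label{Vrep}
V(\theta)=\int(1-\langle u,\theta\rangle)^{-a}d\kappa(u).
\end{equation}
\end{lemma}
\begin{proof}
As $\lambda\downarrow0$, we have $\lambda^aL(\lambda\beta,\theta)\to V(\theta)\beta^{-a}$.
So $V(\theta)\beta^{-a}=\widehat{\mu_\infty}(\beta,\beta\theta)$ for some measure $\mu_\infty$ on $\R^n\times\R$.
By uniqueness, $\mu_\infty(tB)=t^a\mu_\infty(B)$ for $t>0$.
For $\theta\in\Theta$, the set $\{y\leq\langle\theta,x\rangle\}$ has finite measure and is invariant under dilations, so it is null.
Hence, in the coordinates $y>0$ and $u=x/y$, we have $d\mu_\infty=\Gamma(a)^{-1}y^{a-1}dy\,d\kappa(u)$ with $\kappa$ carried by $\Theta^\circ$.
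Integration in $y$ gives \eqref{Vrep}.
\end{proof}

The triple $(a,\Phi,V)$ determines the image of $\mu$ under $(T,c)$.
The next theorem is therefore a classification up to reduction to this statistic.

\begin{theorem}\label{list}
Let $\Theta\ni0$ be an open interval and $a\geq2$.
Let $\Phi$ and $V>0$ be functions on $\Theta$ such that $\Phi$ and $V^{-1/a}$ are not both affine.
Then the following are equivalent.
\begin{enumerate}
\item\label{L1} Some $q$-exponential family satisfying Condition~\ref{cond} has ground state function $\Phi$ and a power repetition with exponent $a$ and volume factor $V$.
\item\label{L2} $\Phi$ is operator convex and $V$ has the form \eqref{Vrep}.
\end{enumerate}
In that case, any $q\in(1,1+1/a)$ can be used.
For each $a\in(0,2)$, the implication from \eqref{L2} to \eqref{L1} fails in general.
\end{theorem}
\begin{proof}
Proposition~\ref{ridge} and Lemma~\ref{volume} show that \eqref{L1} implies \eqref{L2}.

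Assume \eqref{L2}.
For $u\in\Theta^\circ$, use the linear coordinates $\beta'=\beta-u\eta>0$ and $\eta$ on $C_\Theta$.
Then $A_\Phi=\beta'\tilde\Phi(\eta/\beta')$, where $\tilde\Phi(t)\coloneqq A_\Phi(1+ut,t)$ is operator convex by Lemma~\ref{ext}\eqref{ext1}.
By Lemma~\ref{free}, $(\beta-u\eta)^{-2}e^{A_\Phi}$ is a Laplace transform.
So is its product with $(\beta-u\eta)^{2-a}$.
Integrating against $\kappa$, as a limit of Riemann sums, we obtain a measure $\mu$ satisfying \eqref{powerL}.

Suppose that $\mu$ is carried by a line.
Since $E_0$ is not constant, we have $T=x_0+uE_0$ on the support for some $x_0,u\in\R$.
Then
\[
L(\beta,\theta)=V(0)(1-u\theta)^{-a}\beta^{-a}e^{\beta(\Phi(0)+x_0\theta)},
\]
which is the excluded case.
Thus Proposition~\ref{realize}\eqref{R1} applies and gives \eqref{L1}.

For the last assertion, take $\Theta=(-\infty,1)$, $\Phi(\theta)=1/(1-\theta)$ and $V\equiv1$.
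We have
\[
e^{A_\Phi(\beta,\eta)}=1+\int_0^\infty e^{\eta x}e^{-\beta x}\sum_{j\geq1}\frac{\beta^{2j}x^{j-1}}{j!\,(j-1)!}\,dx .
\]
If $\widehat\mu=\beta^{-a}e^{A_\Phi}$, then $\int_{\{1\leq x\leq2\}}e^{-\beta y}d\mu$ is positive and is $O(\beta^{2-a})$ as $\beta\downarrow0$.
For $a<2$, this contradicts Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmC}]
An admissible function $\psi$ is operator convex along lines by Theorem~\ref{thmA}.
Moreover, the proof of that theorem shows that $L(\beta,\theta)e^{-\beta\psi(\theta)}$ does not depend on $\theta$.
So $\psi''(\theta)/\beta$ is the covariance of $T$ under $\varrho_{\theta,\beta}$ for large $\beta$, and $\psi$ is not affine.

Conversely, let $\Phi$ be operator convex and not affine on an interval.
After a translation of $\theta$, we may assume that the interval contains $0$.
The measure of Lemma~\ref{free} satisfies \eqref{powerL} with $a=2$ and $V\equiv1$.
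It is not carried by a line, as in the proof of Theorem~\ref{list}.
For $q\in(1,4/3)$, Proposition~\ref{realize}\eqref{R1} gives a $q$-exponential family with a power repetition that obeys the law of large numbers, and $\psi-\Phi$ is constant.
Adding this constant to $c$ makes the normalization equal to the given function.
This proves Claim~\eqref{C1}.

Let us prove Claim~\eqref{C2}.
The functions $\tilde l_i(\beta,\eta)\coloneqq\beta l_i(\eta/\beta)$ are linear.
Since $\Theta$ is bounded, $C_\Theta=\{\tilde l_1>0,\dots,\tilde l_m>0\}$, and this cone contains no entire line.
Apply Proposition~\ref{positive} with
\[
\varphi\coloneqq\int_{(0,\infty)^m}e^{-\sum_i\omega_i\tilde l_i}d\omega=\prod_{i=1}^m\tilde l_i^{\,-1}.
\]
We get an absolutely continuous measure $\mu_0$ with
\[
\widehat{\mu_0}(\beta,\beta\theta)=e^{\beta\Phi(\theta)}\prod_{i=1}^m(\beta l_i(\theta))^{-N}.
\]
For $t>0$, define $(x_i(t),y_i(t))\in\R^n\times\R$ by the identity
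\[
y_i(t)-\langle\theta,x_i(t)\rangle=t\,l_i(\theta)-\varepsilon\log t\quad\text{for all }\theta.
\]
Let $\mu_i$ be the image of $t^{-N-1}dt$ under this curve.
For $\beta>N/\varepsilon$, we have
\[
\widehat{\mu_i}(\beta,\beta\theta)=\Gamma(\varepsilon\beta-N)\,(\beta l_i(\theta))^{N-\varepsilon\beta}.
\]
The convolution $\mu\coloneqq\mu_0\ast\mu_1\ast\dots\ast\mu_m$ is absolutely continuous and satisfies
\[
\widehat\mu(\beta,\beta\theta)=\bigl(\Gamma(\varepsilon\beta-N)\beta^{-\varepsilon\beta}\bigr)^me^{\beta\psi(\theta)},
\qquad\psi\coloneqq\Phi-\varepsilon\sum_{i=1}^m\log l_i .
\]
The image of each of $\mu_0,\dots,\mu_m$ under $y-\langle\theta,x\rangle$ has support of the form $[t_0,\infty)$, so the same is true for $\mu$.
By Proposition~\ref{realize}\eqref{R2}, $\psi$ is admissible.
Letting $\varepsilon\downarrow0$ exhibits $\Phi$ as a locally uniform limit of admissible functions.
Conversely, any such limit is operator convex along lines, because this property passes to limits.
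\end{proof}

\begin{corollary}\label{liouville}
Let $\M$ satisfy Condition~\ref{cond} with $\Theta=\R^n$.
Assume that $\M$ has a repetition that is either a power repetition, or diffuse and obeying the law of large numbers.
Then $\Phi$ is a quadratic polynomial with positive definite Hessian $\Sigma$, and $(T(X_k))_{k\in\mathbb N}$ has the same law as
\[
\bigl(\nabla\Phi(\theta)+\beta^{-1/2}\xi_k\bigr)_{k\in\mathbb N},
\]
where $\beta\sim\nu_\theta$ and $\xi_1,\xi_2,\ldots\sim N(0,\Sigma)$ are independent.
\end{corollary}
\begin{proof}
Since $\Theta^\circ=\{0\}$, Lemma~\ref{volume} shows that the volume factor of a power repetition is constant.
So in both cases $Z_\theta$ does not depend on $\theta$, and $\Phi$ is analytic and operator convex along lines.
By \eqref{rep} with $\Delta=\R$, it has degree at most two on each line, so it is a polynomial of degree at most two.
For positive $\beta\in D_\theta$, we have
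\[
\int_\X e^{\langle t,T\rangle}\varrho_{\theta,\beta}\,d\mu
=\frac{L(\beta,\theta+t/\beta)}{L(\beta,\theta)}
=\exp\Bigl(\langle t,\nabla\Phi(\theta)\rangle+\frac{\langle t,\Sigma t\rangle}{2\beta}\Bigr).
\]
The matrix $\Sigma$ is positive definite because no $\langle e,T\rangle$ with $e\neq0$ is constant.
These Gaussian laws have no weak limit as $\beta\downarrow0$, so $0\notin D_\theta$.
Proposition~\ref{mixture} completes the proof.
\end{proof}

\begin{remark}
\begin{enumerate}
\item
For $n\geq2$, we have not determined which functions operator convex along lines are themselves admissible, without the term $-\varepsilon\sum_i\log l_i$.
We have also not computed the best value of $q_n$.
\item
Condition~\ref{cond} excludes finite sample spaces, and diffuseness excludes countable mixtures of i.i.d.\ sequences.
Our theorems make no assertion in these cases.
\end{enumerate}
\end{remark}

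\end{document}
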